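# Minimal Rule Sets and Compiled MLPs: A Short Proof of Coordinate-wise Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALTA compiler of Shaw et al. (2025) turns symbolic transition rules into the MLP weights of a Transformer. Their main theorem says that a rule set that is minimal for a dataset compiles to a strict coordinate-wise local minimum of a regularized reconstruction loss. We give a short proof that needs no derivatives or auxiliary lemmas. Moving a parameter away from zero raises the regularizer, and moving it toward zero costs more on a single example than the regularizer saves. The proof covers the whole original range of regularization coefficients, under a hypothesis that is weaker than minimality and is also necessary. As a consequence, the converse stated by Shaw et al. needs a correction: it fails on an execution trace of their parity program.

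## 1 Introduction

A network may be able to express an algorithm even though its training objective does not favor that algorithm. El-Naggar et al. (2023) showed this for counting in ReLU recurrent networks, and Lan et al. (2024) observed it for a hand-built LSTM under $L_1$ and $L_2$ regularization. When does a training set hold correct weights in place?

Shaw et al. (2025) study this question with ALTA, a language and compiler for Transformers that builds on RASP (Weiss et al., 2021) and Tracr (Lindner et al., 2023). They call a rule set *minimal* for a dataset if deleting any rule or constraint changes some output. Their Theorem 2 says that every small change to one compiled parameter then increases the regularized loss.

Their proof (Appendix B.8 of their paper) is the only earlier one we know. It uses a criterion on one-sided derivatives, three lemmas giving sufficient conditions for that criterion, and three more lemmas that expand the perturbed loss for each group of parameters.

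Our proof keeps two of their ideas. One is to test a rule on examples that violate none or exactly one of its constraints (their Lemmas 4–6). The other is that the regularizer alone rules out some moves (their Lemmas 2–3), which they use only for the first weight matrix. We apply the second idea at the outset, to every parameter. Only three moves survive, and each is settled by one example on which the activation stays in its linear range. This removes the derivatives, the general formulas for the perturbed loss, and the case analysis of clipping. The underlying principle, that a sharp minimum survives a small penalty, is classical (Burke and Ferris, 1993; Friedlander and Tseng, 2007). We use no external result.

This note contributes the following:

- A direct proof of the main theorem of Shaw et al., with an explicit radius and margin. (Section 3.3)
- An exact condition for coordinate-wise local optimality in their range of coefficients. (Section 3)
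- A counterexample to their converse, with an explanation of the step that fails. (Section 4)

## 2 Framework

We work in the setting of Shaw et al. (2025, Appendix B), with lighter notation.

### 2.1 MLP Specification

**Variable assignments.** An assignment $V$ gives a value $V_k$ to each of finitely many categorical variables. Its encoding $e(V)$ has one coordinate for each variable–value pair $(k,v)$, equal to $1$ if $V_k=v$ and to $0$ otherwise.

**Transition rules.** Each rule $R_j$ of a finite rule set $\mathcal R$ has an antecedent $A_j$, which is a set of $N_j$ pairs $(k,v)$ called *constraints*. An assignment $V$ *violates* $(k,v)$ if $V_k\ne v$, and *satisfies* $R_j$ if it violates no constraint in $A_j$.

When satisfied, $R_j$ changes its output variable $k_j$ from $v_j$ to a different value $v'_j$, where $(k_j,v_j)\in A_j$. No assignment satisfies two rules with the same output variable. Applying all rules satisfied by $V$ gives the assignment $f_{\mathcal R}(V)$.

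### 2.2 Compiling MLP Parameters

The MLP has one hidden unit per rule. With parameters $\theta=\langle W^1,b^1,W^2\rangle$, it computes

$$
g=W^1z+b^1,\qquad h=\sigma(g),\qquad f(\theta,z)=z+W^2h,
$$

where $\sigma(x)=\max(0,\min(1,x))$ acts on each coordinate. In the compiled parameters $\hat\theta$, unit $j$ has:

- *incoming weights* (row $j$ of $W^1$) equal to $1$ on $A_j$ and $0$ elsewhere;
- *bias* $1-N_j$;
- *outgoing weights* (column $j$ of $W^2$) equal to $-1$ at $(k_j,v_j)$, $+1$ at $(k_j,v'_j)$, and $0$ elsewhere.

On input $e(V)$, the compiled network therefore has

$$
g_j=1-\#\{\text{constraints of }R_j\text{ violated by }V\}. \tag{1}
$$

So $h_j$ is $1$ if $V$ satisfies $R_j$ and $0$ otherwise, which gives $f(\hat\theta,e(V))=e(f_{\mathcal R}(V))$.

### 2.3 Minimal Rule Sets

A dataset $\mathcal D$ is a finite list of assignments, called *examples*.

**Definition 1** (minimal rule set). $\mathcal R$ is *minimal* for $\mathcal D$ if no single rule, and no single constraint of a rule, can be deleted while preserving the outputs of $f_{\mathcal R}$ on $\mathcal D$.

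As in the original proof, a deletion is judged by its effect on $\mathcal D$. We never delete the mandatory constraint $(k_j,v_j)$, so it does not matter whether that deletion is allowed.

An example is a *hit* for $R_j$ if it satisfies $R_j$, and a *near miss* if it violates exactly one constraint of $R_j$. By (1), hits have $g_j=1$, near misses have $g_j=0$, and all other examples have $g_j\le-1$. The term "near miss" comes from Winston (1970). Such examples also appear in teaching sets for conjunctions (Goldman and Kearns, 1995).

**Definition 2** (witnessed rule set). $\mathcal R$ is *witnessed* by $\mathcal D$ if every rule has a hit and every rule with $N_j\ge2$ has a near miss.

### 2.4 Reconstruction Loss and Coordinate-wise Minima

The reconstruction loss and the regularized loss are

$$
E(\theta)=\sum_{V\in\mathcal D}\big\|f(\theta,e(V))-f(\hat\theta,e(V))\big\|_1,
\qquad
L(\theta)=E(\theta)+\alpha\|\theta\|_1,
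$$

where $\alpha>0$ and $\|\theta\|_1$ sums the absolute values of all weights and biases. Note that $E\ge0$ and $E(\hat\theta)=0$.

**Definition 3** (cf. Tseng, 2001). A point is a *strict coordinate-wise local minimum* of $L$ if every sufficiently small nonzero change to one of its entries strictly increases $L$.

## 3 Theoretical Analysis

### 3.1 Main Theorems

The numbering matches that of Shaw et al. Theorem 1 corrects their converse, which has "not minimal" in place of "not witnessed". Theorem 2 contains their main theorem, and its proof does not use Theorem 1.

**Theorem 1.** *Let $\alpha>0$. If $\mathcal R$ is not witnessed by $\mathcal D$, then $\hat\theta$ is not a strict coordinate-wise local minimum of $L$.*

**Theorem 2.** *Let $0<\alpha<1$. If $\mathcal R$ is minimal for $\mathcal D$, or merely witnessed by $\mathcal D$, then $\hat\theta$ is a strict coordinate-wise local minimum of $L$. More precisely, if $\theta$ is obtained by moving one entry of $\hat\theta$ a distance $t\in(0,1]$, then*

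$$
L(\theta)-L(\hat\theta)\ \ge\ \min(\alpha,1-\alpha)\,t.
$$

For $0<\alpha<1$, being witnessed is thus both necessary and sufficient.

### 3.2 Proof of Theorem 1

*Proof.* Let $t\in(0,1]$. If $R_j$ has no hit, then $h_j=0$ on every example, so moving a nonzero outgoing weight of unit $j$ toward zero by $t$ changes no output. If $N_j\ge2$ and $R_j$ has no near miss, then every example has $g_j=1$ or $g_j\le-1$, so raising the negative bias of unit $j$ by $t$ changes no activation. In either case $E$ stays zero and $L$ falls by $\alpha t$. ∎

### 3.3 Proof of Theorem 2

*Proof.* A minimal rule set is witnessed. A rule with no hit could be deleted. A rule with $N_j\ge2$ and no near miss could lose a constraint, since every example that fails the rule would still violate another one.

Now move one entry of $\hat\theta$ a distance $t\in(0,1]$. The entry is an integer, so $\|\theta\|_1$ rises or falls by exactly $t$. If it rises, then $L$ rises by at least $\alpha t$, because $E(\theta)\ge0=E(\hat\theta)$.

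If it falls, then a nonzero parameter of some unit $j$ has moved toward zero. There are three possibilities, which we evaluate using (1).

- **An outgoing weight $\pm1$.** On a hit, $h_j=1$, so one output coordinate changes by $t$.
- **An incoming weight $1$.** On a hit, this weight multiplies an input equal to $1$, so $h_j$ falls from $1$ to $1-t$.
- **The bias $1-N_j<0$.** Here $N_j\ge2$, so there is a near miss, on which $h_j$ rises from $0$ to $t$.

In the last two cases only unit $j$ is affected, so output coordinate $(k_j,v'_j)$ changes by $t$. Hence $E(\theta)\ge t$ in all three cases, and $L$ rises by at least $t-\alpha t$. ∎

*Remark.* Shaw et al. also state a version for the penalty $\alpha\|\theta\|_2^2$ with $0<\alpha<1/(2K)$, where $K=\max(1,\max_jN_j-1)$ bounds the absolute values of the entries of $\hat\theta$. The same proof gives strict coordinate-wise local optimality in that case. A move away from zero raises the penalty. Moving an entry $w$ toward zero saves $\alpha t(2|w|-t)<2K\alpha t<t$, while $E(\theta)\ge t$ as before. Theorem 1 also carries over, since both of its moves lower this penalty.

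## 4 Parity: A Counterexample to the Original Converse

Theorem 1 of Shaw et al. asserts that a non-minimal rule set never compiles to a strict coordinate-wise local minimum. Their running example shows otherwise.

**Rules and data.** Write an assignment as four bits, giving the values of `parity`, `parity_left`, `done` and `done_left`. We omit the two position variables, which occur in no rule. Their analysis excludes rules that reset attention outputs, and this leaves the three rules below (their Appendix A.2). On the input $[1,0,1]$, the MLP inputs shown in their Figure 3 are

$$
\mathcal D=\langle\,1111,\ 0101,\ 1000,\ 1111,\ 1111,\ 1101\,\rangle .
$$

In the table, a star marks an unconstrained variable.

| Rule | Antecedent | Update | Hit | Near miss |
|---|---|---|---|---|
| $R_1$ | `0101` | `parity` ← 1 | `0101` | `1101` |
| $R_2$ | `1101` | `parity` ← 0 | `1101` | `1111` |
| $R_3$ | `**01` | `done` ← 1 | `0101` | `1111` |

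The rule set is witnessed, so by Theorem 2 it compiles to a strict coordinate-wise local minimum for every $\alpha\in(0,1)$.

However, it is not minimal. Weakening the antecedent of $R_1$ to `0*01` admits only one new pattern, `0001`, which is absent from $\mathcal D$. The weakened rule set is well formed, since $R_1$ and $R_2$ still require different values of `parity`.

**The failing step.** The original argument (their Appendix B.7) treats the incoming weight of a redundant constraint as having no effect on the reconstruction loss. In fact, lowering that weight weakens the unit on every hit.

Deleting a constraint changes two parameters, its weight and the bias, and the original intuition holds when they move together. Suppose $N_j\ge2$ and no example fails $R_j$ only at the constraint $c\in A_j$. Lower the weight of $c$ and raise the bias, both by $t\in(0,1]$. Then $g_j$ is unchanged on examples that meet $c$, and is at most $-1+t\le0$ on the others. So $E$ stays zero and $L$ falls by $2\alpha t$.

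The minimization procedure used in their experiments (their Appendix C.2) deletes rules that have no hit and leaves constraints alone. It is unaffected by this correction.

## 5 Discussion

**Limitations.** Like the original, Theorem 2 concerns only the MLP parameters under trace supervision, and it does not say that training reaches $\hat\theta$.

The qualifier "coordinate-wise" cannot be dropped, as the standard rescaling of ReLU units shows (see Neyshabur et al., 2015). Take any rule with $N_j\ge2$. Multiply its incoming weights and bias by $s\in(2/3,1)$, and divide its outgoing weights by $s$. Since $g_j\le1$ on every assignment, $\sigma(sg_j)=s\,\sigma(g_j)$, and no output changes. The norm $\|\theta\|_1$ changes by

$$
(1-s)\left(\frac2s-(2N_j-1)\right)<0.
$$

Letting $s\to1$ shows that $\hat\theta$ is not a local minimum of $L$ in the full parameter space, for any dataset and any $\alpha>0$.

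**Opportunities.** Coordinate-wise optimality needs at most one near miss per rule, so it cannot certify that the data justify every constraint. It would be useful to find a scaling of the compiled weights and a regularizer for which local optimality certifies exactly that.
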